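# Tight Bounds for Static Channel Assignment with Unknown and Known Traffic in Networks of Bounded Interference Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wireless node with $I$ interfaces can either retune them among $K$ channels in every time slot or keep them fixed. We determine the worst-case throughput loss from keeping them fixed, in $n$-node networks with symmetric links, multi-path routing, and pairwise interference of bounded interference degree. If one assignment must serve all traffic, the loss is $\Theta(\min\{K/I,\ \sqrt{K/I}+K\log n/I^2\})$, for $I\le K\le n^{1/300}$. If the $k$ source-destination pairs are known, $I\ge2$ is constant, and $K$ is at most a small power of $k$, the loss is $\Theta(\min\{K,\log k\})$. A randomized polynomial-time algorithm attains the latter bound. Unless NP = RP, no polynomial-time algorithm has a ratio of smaller order, even against the best static solution.

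**Index Terms**—Channel assignment, multi-radio networks, approximation algorithms, hardness of approximation.

## 1 Introduction

How much capacity does a multi-channel network lose if its interfaces cannot be retuned? Switching requires fast hardware and coordination between senders and receivers, so many mesh networks fix one channel per interface. For the resulting joint routing, channel assignment, and scheduling (JRCAS) problem, Alicherry et al. [2] obtained an $O(K/I)$-approximation. Al-Ayyoub and Gupta [1] observed that tuning every node to the same $I$ channels already gives a ratio of $cK/I$, where $c$ is the network-interference degree. With dynamic assignment, they obtained $c+2$.

Their observation raises two questions. *Firstly*, the common assignment needs no knowledge of the traffic, but wastes all but $I$ channels. Can another traffic-independent assignment do better? *Secondly*, how much does knowledge of the traffic help, and can it be exploited efficiently?

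In this article, we answer both questions up to constant factors, for symmetric links and pairwise interference with bounded $c$. Let
$$\Phi=\min\Big\{\frac KI,\ \sqrt{\frac KI}+\frac{K\log n}{I^2}\Big\}.$$
Our main contributions are:

- For unknown traffic and $I$ interfaces per node (Section 3), one assignment, chosen without even knowing the topology, supports the entire dynamic capacity region scaled down by $O(c\Phi)$. For $I\le K\le n^{1/300}$, a loss of $\Omega(\Phi)$ is unavoidable. In this range, the common assignment has optimal order exactly when $I=O(\log n)$ or $K=O(I)$.
- For $k$ known pairs and at least two interfaces per node (Section 4), we compute a static solution within $O(c^2\log k)$ of the *dynamic* optimum, for every $K$ and arbitrary link capacities.
- For every fixed $I\ge2$ (Section 5), the *static* optimum cannot be approximated within $o(\min\{K,\log k\})$ unless NP = RP, even when $c=1$. If one-way links are allowed, as in [1], the lower bound rises to $\Omega(K)$, matching the ratio of [1].

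Both upper bounds extend to planar physical interference with uniform power and zero noise, losing a factor proportional to the number of length classes. The constants in Section 4 are very large, and our lower-bound networks are not geometric.

## 2 Models, Problem Description, and Related Work

**Network Model.** The network is a simple undirected graph on $n$ nodes. A link $e$ can be used in either direction, with the same capacity $\kappa_e>0$ and the same conflicts. Node $v$ has $I(v)\le K$ interfaces; we write $I$ when this number is uniform. The set of links at $v$ is $N(v)$.

**Interference Model.** Conflict is an arbitrary symmetric relation on links. The set $C(e)$ consists of $e$ and the links conflicting with it. The integer $c\ge1$ bounds the size of any conflict-free subset of any $C(e)$.

**Time Slots.** A slot is a set of transmissions, each being a link together with a channel. A transmission occupies an interface tuned to its channel at each endpoint, and transmissions on one channel must not conflict. A schedule divides time among slots. Tunings may vary between slots under *dynamic* assignment, but not under *static* assignment.

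The *utilization* $\alpha_e$ is the average number of transmissions on $e$ per slot, so $e$ carries rate $\kappa_e\alpha_e$. Write $\alpha(S)=\sum_{e\in S}\alpha_e$. Every schedule satisfies
$$\alpha(N(v))\le I(v),\qquad \alpha(C(e))\le cK\qquad\text{for all }v,e.\tag{1}$$
We call nonnegative vectors satisfying (1) *admissible*.

**JRCAS Problem.** Given $k\ge2$ source-destination pairs and a fairness parameter $\psi\in[0,1]$, we maximize the total rate $\sum_iF_i$ subject to $F_i\ge\psi F_j$ for all $i,j$. Routing is multi-path.

For unknown traffic, a static assignment is *$\rho$-competitive* if it supports a $1/\rho$ fraction of every traffic matrix that dynamic assignment supports. Routes and schedules may depend on the traffic.

**Related Work.** The LP approach behind (1) is due to Kumar et al. [14], and [3] treats scheduling and routing in general physical models. To our knowledge, $O(cK/I)$ is the best published guarantee for static JRCAS in general networks. Capacity scaling laws appear in [15], and Bhandari and Vaidya [6] study random channel subsets in random networks. Traffic-independent assignment was studied heuristically in [20], and by Urgaonkar et al. [23] for uniform traffic on complete graphs. The related min-max edge $q$-coloring problem, which has no routing, is NP-hard [17].

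**Other Works.** We borrow several ideas. Section 3.1 is related to palette sparsification [4], and the subcubes in Section 3.2 resemble constructions of graphs with many induced matchings [11]. Sparsification by repeated halving is a known use of the Kadison–Singer theorem [19], and Chu et al. [8] showed that this theorem gives sparsifiers of constant arboricity. Selecting one vector from each pair follows [7]. Our recoloring procedure is a form of partial resampling [13, 21], and random high-girth instances were used for hardness in [9].

## 3 Static Assignment for Unknown Traffic

In this section, every node has $I$ interfaces.

### 3.1 Random Assignment

Let
$$p=\max\Big\{1,\ \Big\lfloor\min\Big\{\sqrt{K/I},\ \frac{I}{128\ln n}\Big\}\Big\rfloor\Big\}.$$
Take $I$ disjoint blocks of $p$ channels each. Every node independently tunes its $i$th interface to a uniformly random channel of the $i$th block.

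**Theorem 1:** With probability $1-O(n^{-2})$, the above assignment realizes $\alpha/\rho$ for every admissible $\alpha$, where $\rho=16p+8cK/(pI)$. Hence it is $O(c\Phi)$-competitive.

*Proof:* Let $m=I/p$. Call a sequence of node-disjoint links *sparse* if each conflicts with fewer than $p^2$ earlier ones. We first show that, for every sparse sequence, some slot gives at least $m/4$ channels to at least half the links of every prefix.

This is immediate for $p=1$. Otherwise $m\ge128\ln n$, and we process the sequence in order. A link takes the first $\lceil m/4\rceil$ channels that are common to its endpoints and not taken by earlier conflicting links. If there are too few, it *fails* and takes none.

At most $p^2m/2=pI/2$ channels are excluded for any link. Condition on the tunings of all earlier endpoints. The number of available common channels is then a sum of independent indicators with mean at least $m/2$. By Chernoff's bound, the link fails with probability at most $e^{-m/16}\le n^{-8}$.

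So at least half of a given sequence of $s$ links fail with probability at most $2^sn^{-4s}$. There are at most $n^{2s}$ such sequences. Summing over $s$ proves the claim with probability $1-O(n^{-2})$, since prefixes of sparse sequences are sparse.

Now fix an admissible $\alpha$ and weights $y_e\ge0$. Scan the links in decreasing order of weight, selecting a link whenever the selected sequence stays sparse. Suppose a prefix $\Pi$ of the scan contains $s$ selected links. Each link of $\Pi$ touches one of them or conflicts with at least $p^2$ of them. By (1),
$$\alpha(\Pi)\le s(2I+cK/p^2).$$
The slot given by the claim therefore has at least $sm/8\ge\alpha(\Pi)/\rho$ transmissions in $\Pi$. This holds for every prefix, so the slot has weight at least $y\cdot\alpha/\rho$.

The realizable utilizations form a downward-closed polytope, and we have shown that no $y\ge0$ separates $\alpha/\rho$ from it. Substituting $p$ gives $\rho=O(c\Phi)$. ∎

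### 3.2 A Matching Lower Bound

Let $h\ge4K^2$ be a power of two. Consider the complete bipartite graph on nodes $u_x,v_x$ for $x\in\mathbb Z_h$. *Direction* $j$ is the matching $\{u_xv_{x+j}:x\in\mathbb Z_h\}$. Suppose links of the same direction conflict.

**Lemma 1:** For every static assignment, some direction contains $\lfloor K/I\rfloor$ links that together carry at most
$$U=\min\big\{4\sqrt{KI},\ \max\{12I,\ 48I^2/\ln h\}\big\}$$
transmissions per slot.

*Proof:* Let $hf_i$ be the number of nodes having channel $i$. Then $\sum_if_i\le2I$, and $i$ is common to the endpoints of a random link with probability at most $f_i^2$.

First take $\theta=\sqrt{I/K}$. At most $2I/\theta$ channels have $f_i\ge\theta$, and each is used at most once per slot in a direction. A random link has at most $2I\theta$ other common channels in expectation. By averaging, some $\lfloor K/I\rfloor$ links of one direction have at most $2K\theta$ of these in total. This gives the bound $4\sqrt{KI}$.

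Next take $\theta=\min\{1,\ln h/(4I)\}$. Put each channel $i$ in a set $Z$ independently, with probability $\min\{1,f_i/\theta\}$. By Jensen's inequality, all common channels of a random link lie in $Z$ with probability at least
$$\exp\Big(-\sum_{0<f_i<\theta}f_i^2\ln\frac{\theta}{f_i}\Big)\ge e^{-2I\theta}\ge\max\{e^{-2I},h^{-1/2}\}.$$
Since $\mathbf E|Z|\le2I/\theta$, Chernoff's bound gives $\Pr[|Z|\ge12I/\theta]\le2^{-12I}\le e^{-2I}/2$.

Hence some $Z$ with $|Z|\le12I/\theta$ contains all common channels of at least a $1/(2\sqrt h)$ fraction of the links. Some direction has at least $\sqrt h/2\ge K$ such links, and together they carry at most $|Z|$ transmissions per slot. ∎

**Preventing Detours.** Traffic could still be routed around these links, so we combine many copies of the graph. Let $d=100\log_2h$. Choose sets $A_j\subseteq[d]$, for $j\in\mathbb Z_h$, with $|A_j\setminus A_i|\ge3\log_2h$ whenever $i\ne j$. Uniformly random sets have this property with positive probability, by Chernoff's bound.

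Take one copy of the graph for each $z\in\{0,1\}^d$, with unit capacities. Give the links of direction $j$ in copy $z$ the label $(j,z|_{A_j})$. Two links conflict exactly when their labels agree, so $c=1$.

**Theorem 2:** For large $n$ and $I\le K\le n^{1/300}$, there is an $n$-node network with $c=1$ in which every static assignment has competitive ratio $\Omega(\Phi)$.

*Proof:* Take the largest power of two $h$ with $2h^{101}\le n$, and pad the above network with isolated nodes. Then $h\ge4K^2$ and $\log h=\Theta(\log n)$.

Fix an assignment. In each copy $z$, Lemma 1 supplies a direction and a set of links $M_z$. Some direction $j$ is supplied by at least a $1/h$ fraction of the copies. The subcubes with free coordinates $A_j$ partition the copies. In one such subcube $T$, the copies supplying $j$ thus form a set $T'$ with $|T'|\ge|T|/h$.

Demand rate $I$ across every link of $M_z$, for each $z\in T'$. These links form a matching, and different copies in $T$ have different labels in direction $j$. So dynamic assignment meets the whole demand, which totals at least $|T'|K/2$.

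Under the fixed assignment, the direct links deliver at most $|T'|U$. Any other route uses a direction $i\ne j$ in a copy of $T$. The number of labels on all such links is at most
$$\sum_{i\ne j}2^{|A_i\cap A_j|}\le|T|/h^2\le|T'|/h,$$
and each label carries at most $K\le h$ transmissions per slot. The total delivered is therefore at most $|T'|(U+1)$, and $K/(U+1)=\Omega(\Phi)$. ∎

## 4 Static Assignment for Known Traffic

We now assume $I(v)\ge2$ for all $v$. This is necessary: with one interface per node, all nodes of a connected traffic pattern must share a channel.

**Overview of General Approach.** We first solve the LP that maximizes the total fair rate over admissible utilizations. Its solution $\alpha$ bounds the dynamic optimum from above. We then reweight $\alpha$, preserving a constant fraction of every cut, until the links in use split into lightly loaded groups with at most two groups at each node. Finally, we give each group one channel and reroute the traffic.

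**Splitting Nodes.** Split each node $v$ into $\lfloor I(v)/2\rfloor$ nodes with two interfaces each. Replace each link by all links between the copies of its endpoints, sharing its utilization equally. New links conflict if their originals coincide or conflict, or if they share a new node.

We work in this network until the routing step, with $c$ replaced by $c+2$. Put $\Lambda=cK$. Then $\alpha(N(v))\le3$ and $\alpha(C(e))\le3\Lambda$.

**Notations.** For a vector $\beta\ge0$, the Laplacian $L(\beta)$ is defined by
$$x^TL(\beta)x=\sum_{e=uv}\kappa_e\beta_e(x_u-x_v)^2.$$
Let $M(\beta)$ have entries $\sqrt{\beta_e\beta_f}$ for $f\in C(e)$ and zero elsewhere. Its largest eigenvalue $\lambda(\beta)$ is monotone and homogeneous in $\beta$, and
$$\lambda(\beta)\le\max_e\beta(C(e))\le c\,\lambda(\beta).\tag{2}$$
The first inequality is the row-sum bound for the matrix with entries $\beta_f$, which is similar to $M(\beta)$ on the support. For the second, use the test vector $\sqrt\beta$ restricted to $C(e)$. Its quadratic form is at least $\beta(C(e))^2/c$ by the Motzkin–Straus theorem [22]: if a graph has adjacency matrix $A$ and independence number at most $c$, then $x^TAx+x^Tx\ge(\sum_ix_i)^2/c$ for $x\ge0$.

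**Definition 1:** (Good Vectors.) For $B\ge1$, a vector $\beta\ge0$ is *$B$-good* if $L(\beta)\succeq L(\alpha)/B$, every *node load* $\beta(N(v))$ is at most $B$, and $\lambda(\beta)\le B\Lambda$. □

Thus $\alpha$ is 3-good.

### 4.1 Sparsification that Controls Interference

Ezeunala and Jiang [10] give a deterministic polynomial-time algorithm that, for rational Hermitian matrices $H_i$ of rank at most one, finds signs with $\|\sum_is_iH_i\|\le13\|\sum_iH_i^2\|^{1/2}$. Such signs exist by [16], so only our running time depends on [10]. Rounding our vectors to polynomially many bits causes errors that the constants below absorb.

**Lemma 2:** For $j=1,\dots,t$, let $(H_{ij})_i$ be positive semidefinite matrices of rank at most one, with $\|H_{ij}\|\le\eta$ and $\|\sum_iH_{ij}\|\le1$. One can find signs with $\|\sum_is_iH_{ij}\|=O(t\sqrt\eta)$ for all $j$ simultaneously.

*Proof:* Write $H_{ij}=h_{ij}h_{ij}^T$, and let $h_i$ concatenate $h_{i1},\dots,h_{it}$. Then $\|h_i\|^2\le t\eta$, and $\|\sum_ih_ih_i^T\|\le t$ by Cauchy–Schwarz. Sign the matrices $h_ih_i^T$ and read off the diagonal blocks. ∎

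**Lemma 3:** There is an absolute constant $\epsilon_0>0$ with the following property. Let $\beta=\beta^0+\sum_i\beta^i$ be a sum of nonnegative vectors, with node loads at most $B$ and $\lambda(\beta)\le B\Lambda$, where $B\ge1$. Suppose each *piece* $\beta^i$ is supported on one or two links. Suppose it also comes with the Laplacian $Q_i$ of one weighted pair of nodes, called its *ends*. Then one can compute $m_i\ge0$ such that $\beta'=\beta^0+\sum_im_i\beta^i$ satisfies:

1. Node loads are at most $2B$, and $\lambda(\beta')\le2B\Lambda$.
2. $\sum_im_iQ_i\succeq\frac12\sum_iQ_i$.
3. Each piece with $m_i>0$ either contains a *heavy* link, meaning $\beta'_e>\epsilon_0$, or is *charged* to one of its ends. No node is charged more than $2/\epsilon_0$ times.

*Proof:* Let $Q=\sum_iQ_i$ and $\bar Q_i=Q^{-1/2}Q_iQ^{-1/2}$, working on the range of $Q$. Start with all $m_i=1$. The *size* of a piece is $m_i\max\{\|\bar Q_i\|,\|\beta^i\|_\infty\}$.

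Let $\epsilon$ run through the powers of two, from just below the smallest size up to $\epsilon_0$, itself a power of two. In each round, replace $m_i$ by $(1+s_i)m_i$ for every piece with size in $(0,\epsilon]$, using signs chosen below. Inductively, all positive sizes exceed $\epsilon$ after the round.

Let $\gamma$ be the current vector. Assume inductively that it satisfies statement 1 and that $\|\sum_im_i\bar Q_i\|\le2$. Put $\tau=\epsilon^{1/3}B\Lambda$, and write the positive part of $M(\gamma)-\tau\,\mathrm{Id}$ as the Gram matrix of vectors $g_e$. Then $\|\sum_eg_eg_e^T\|\le\lambda(\gamma)$. Since $\max\{x-\tau,0\}\le x^2/(4\tau)$, inequality (2) gives
$$\|g_e\|^2\le\frac{\gamma_e\,\gamma(C(e))}{4\tau}\le\frac{c\,\gamma_e}{2\epsilon^{1/3}}.$$

We apply Lemma 2 with $t=5$. The matrices of piece $i$ are $m_i\bar Q_i/2$ and, for each of its links $e=uv$,
$$\frac{m_i\beta^i_e}{4B}(\mathbf 1_u+\mathbf 1_v)(\mathbf 1_u+\mathbf 1_v)^T\qquad\text{and}\qquad\frac{m_i\beta^i_e}{2B\Lambda\gamma_e}\,g_eg_e^T.$$
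Each has norm at most $\epsilon^{2/3}$, and each of the five sums has norm at most 1. So $\sum_im_i\bar Q_i$ changes by $O(\epsilon^{1/3})$ in norm. Reading diagonal entries shows that node loads change by $O(\epsilon^{1/3})B$.

The new vector satisfies $\gamma'\le2\gamma$. On the support of $\gamma$, we have $M(\gamma')=SM(\gamma)S$ with $S=\mathrm{diag}\sqrt{\gamma'_e/\gamma_e}$. Hence
$$\lambda(\gamma')\le2\tau+\Big\|\sum_e\frac{\gamma'_e}{\gamma_e}g_eg_e^T\Big\|\le\lambda(\gamma)+O(\epsilon^{1/3})B\Lambda.$$
Over all rounds, the factors $O(\epsilon^{1/3})$ sum to at most $1/2$ if $\epsilon_0$ is small. This maintains the induction and proves statements 1 and 2.

A surviving piece without a heavy link has $\mathrm{Tr}(m_i\bar Q_i)>\epsilon_0$. Consider such pieces with both ends in a node set $W$. Their matrices $m_i\bar Q_i$ sum to one of rank at most $|W|$ and norm at most 2, so there are at most $2|W|/\epsilon_0$ of them. Hall's theorem gives the charging. ∎

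### 4.2 Reduction to Two Interfaces

**Definition 2:** (Type.) A vector has *type $(d,\Delta)$* if its support is partitioned into an oriented part of out-degree at most $d$ and a *bounded part* of degree at most $\Delta$. □

Apply Lemma 3 to $\alpha$, with each link in use as a piece carrying its own Laplacian. Orient charged links away from the charged node, and heavy links arbitrarily. This gives a 6-good vector of type $(8/\epsilon_0,0)$.

**Lemma 4:** From a $B$-good vector $\beta$ of type $(d,\Delta)$ with $d\ge2$, one can compute an $8B$-good vector of type $(d-1,\Delta+O(B))$.

*Proof:* At each node $u$ of out-degree $d$, pick two out-links $ua$ and $ub$, where $ub$ has the smaller rate $w$. Let the piece $\beta^u$ carry rate $w$ on both links, and let $Q_u$ be the Laplacian of the pair $\{a,b\}$ with weight $w$. Obtain $\beta^0$ from $\beta$ by deleting the links $ub$.

Then $\beta^0+\sum_u\beta^u\le2\beta$. The inequality $(x+y)^2\le2x^2+2y^2$ gives
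$$L(\beta)\preceq3L(\beta^0)+2\sum_uQ_u,\qquad Q_u\preceq2L(\beta^u).$$
Lemma 3, applied with bound $2B$, therefore returns a vector with
$$L(\beta')\succeq L(\beta^0)+\tfrac14\sum_uQ_u\succeq L(\beta)/8.$$
So $\beta'$ is $8B$-good.

If $m_u=0$, the link $ub$ disappears. Otherwise, move one link of the piece to the bounded part: a heavy link if there is one, and else the link to the charged end. Either way, $u$ loses an out-link. Each node gains at most $1+2/\epsilon_0+4B/\epsilon_0$ links in the bounded part. ∎

A constant number of applications gives an $O(1)$-good vector $\beta$ of type $(1,\Delta)$, with $\Delta=O(1)$.

**Lemma 5:** From such a vector, one can compute an $O(1)$-good vector whose support consists of an oriented part of out-degree at most 1 and a *local part* whose components have at most four nodes.

*Proof:* We consider only links in the support of $\beta$. Let $p(u)$ be the out-link of $u$, if any, and let $Q_e$ be the term of link $e$ in $L(\beta)$. For a link set $F$ and a large constant $T$, define, on the range of $L(\beta)$,
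$$L_F=L(\beta)+T\sum_{e\in F}Q_e,\qquad\ell_e=T\,\mathrm{Tr}(L_F^{-1}Q_e).$$

*Choosing $F$.* Starting from $F=\emptyset$, repeatedly add a link $e\notin F$ with $\ell_e>23$, or remove a link $e\in F$ with $\ell_e<5/6$. These moves multiply $\det L_F$ by $1+\ell_e$ and $1-\ell_e$, respectively. So each move at least doubles $12^{-|F|}\det L_F$. Since $L_F\preceq(T+1)L(\beta)$, the process stops after polynomially many moves.

The values $\ell_e$ of the links of $F$ inside a node set $W$ sum to at most $|W|-1$, by rank. At termination there are thus fewer than $6|W|/5$ such links. Consequently, every nonempty subgraph of $F$ has a node of degree at most 1 or two adjacent nodes of degree 2. Otherwise, moving $1/5$ of a unit of degree to each degree-2 node from each of its neighbors would show that the average degree is at least $12/5$.

Repeatedly delete such a node or pair. Put the link joining a deleted pair in a matching, and orient the other deleted links outward. This splits $F$ into a matching and an orientation with at most one out-link $o(u)$ per node.

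*Separating the other links.* Let $\Gamma$ consist of the bounded part, the matching, and all links $o(u)\ne p(u)$. A link $o(u)=uv$ of the last kind either lies in the bounded part or equals $p(v)$. So $\Gamma$ has degree at most $\Delta+3$.

*Anchor* each link outside $F$ at $u$ if it is $p(u)$, and at either endpoint otherwise. Two such links are *close* if their anchors are within distance 3 in $\Gamma$. Each link is close to boundedly many others. Hence the close pairs split into $J$ families of disjoint pairs, where $J$ depends on $\Delta$ but not on $T$.

Process these families in turn. In every pair whose links both survive, double one link and delete the other. To make these choices, apply Lemma 2 with $t=2$ to the matrices $\frac12m_eL_F^{-1/2}Q_eL_F^{-1/2}$, where $m_e\le2^J$ is the current multiplier. The two links of a pair are multiplied by $1+s_i$ and $1-s_i$.

These matrices have norm $O(2^J/T)$. So the total change relative to $L_F$ has norm $O(J\sqrt{2^J/T})$, which is at most $1/2$ for large $T$. This also maintains the bound on the sums required by Lemma 2.

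Let $\beta'_e=(T+1)\beta_e$ on $F$, and $\beta'_e=m_e\beta_e$ elsewhere. Then $L(\beta')\succeq L_F/2\succeq L(\beta)/2$ and $\beta'\le O(1)\beta$. So $\beta'$ is $O(1)$-good, and no two surviving links outside $F$ are close.

*Forming the two parts.* Start with the matching as the local part and $o$ as the orientation. For each surviving link $p(u)\notin F$, move $o(u)$, if it exists, to the local part, and make $p(u)$ the out-link of $u$. Put every other surviving link outside $F$ in the local part.

Each addition to the local part is a link of $\Gamma$ at the corresponding anchor. Anchors are at distance at least 4, so two additions neither touch nor are joined by a matching link. Thus local components have at most four nodes. ∎

**Buses.** For each local component $X$, including singletons, form a *bus* from its local links and all oriented links whose head is in $X$. Each node meets at most two buses: that of its component, and the one containing its out-link.

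Let $\beta$ be the final $B$-good vector, where $B=O(1)$, and put $a=\beta/(4B)$. Every link of a bus touches its component, which has at most four nodes. Together with (2), this gives
$$a(b)\le1\ \text{ for every bus }b,\qquad a(C(e))\le c^2K\ \text{ for every link }e.\tag{3}$$

### 4.3 Channel Assignment, Scheduling, and Routing

Color the buses independently and uniformly with $R=16c^2K$ colors. A nonempty monochromatic link set $S$ is *dense* if $a(C(e)\cap S)>4$ for all $e\in S$. Repeatedly deleting links that violate this inequality finds a dense set if one exists. While there is one, do the following.

1. Let the *pivot* $b_0$ be a bus maximizing $s=a(S\cap b_0)$, and let $r=\lceil1/s\rceil$.
2. Choose $e\in S\cap b_0$ with probability $a_e/s$.
3. Successively choose buses $b_1,\dots,b_r$, each different from the pivot and its predecessors, with probability proportional to $a(C(e)\cap S\cap b_i)$.
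4. Recolor $b_0,\dots,b_r$ independently and uniformly.

**Lemma 6:** The expected number of iterations is at most the number of buses.

*Proof:* Call $w=(e;b_0,\dots,b_r)$ a *witness* of length $r$, and let
$$q(w)=a_e\prod_{i=1}^ra(C(e)\cap b_i).$$
In step 3, the excluded buses hold at most $rs<2$ of the mass of $S$, so the normalizing sum exceeds 2. Given the past, an iteration therefore chooses $w$ with probability at most $q(w)/(s2^r)\le q(w)$.

By (3) and the symmetry of conflicts, $\sum_ba(C(e)\cap b)\le c^2K$ and $\sum_ea_e\,a(C(e)\cap b)\le c^2K$. Hence, for every bus $b$,
$$\sum_{w\ni b,\ \text{length }r}q(w)R^{-r}\le(r+1)16^{-r}.\tag{4}$$

We now use witness trees [21]. Draw in advance each bus's list of successive colors. The tree of an iteration has that iteration's witness as its root. Go through the earlier witnesses in reverse order, attaching each below a deepest vertex with which it shares a bus, if there is one.

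Vertices of equal depth share no bus. Different iterations give different trees, since a tree contains every occurrence so far of its root witness. When a vertex's witness was chosen, each of its buses had been recolored once for each deeper vertex containing that bus. So the tree prescribes list entries for each vertex, and different vertices have disjoint entries.

Fix a tree. Its witnesses are all monochromatic in their prescribed entries with probability $\prod_wR^{-r(w)}$. Now condition on the lists. A vertex can be chosen only when its pivot is the current pivot and holds the prescribed entry. This condition is determined by the past. It holds at most once, because the pivot is then recolored, and never for two vertices at once. The tree therefore occurs with probability at most its *weight* $\prod_wq(w)R^{-r(w)}$.

We claim that, for each bus, the trees whose root contains it have total weight at most 1. The children of a root can be mapped injectively to root buses that they contain. By induction on height and (4), the total is at most
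$$\sum_{r\ge1}(r+1)16^{-r}2^{r+1}=30/49<1.$$
Summing over buses proves the lemma. ∎

**Link Schedule.** No dense set remains. So each color class can be ordered so that every link $e$, together with its earlier conflicting links, has mass at most 4. In that order, give $e$ the earliest available time of total length $a_e/4$ in $[0,1]$. Each link adds at most one breakpoint, so the schedule has a polynomial description.

Let $16c^2$ colors take turns on each channel, and tune each node to the channels of its buses. This realizes $a/(64c^2)$. Links at the same split node conflict, so no interface is used twice at once.

**Routing.** Merge the split nodes again. Solve the fair multicommodity flow LP, using the scheduled rates as link capacities.

**Theorem 3:** If every node has at least two interfaces, the above algorithm returns a static solution within $O(c^2\log k)$ of the dynamic optimum. Its expected running time is polynomial in $K$ and the input size.

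*Proof:* Let $F_i$ be the rates of the initial LP solution. Under $\alpha$, the rate across any cut is at least the total demand $\sum F_i$ that the cut separates. Evaluating $L(a)\succeq L(\alpha)/(4B^2)$ on indicator vectors shows that the schedule retains an $\Omega(1/c^2)$ fraction of every cut.

In an undirected graph, any $k$ demands satisfying all cut conditions can be routed simultaneously after division by $O(\log k)$ [5, 18]. So the rates $F_i/O(c^2\log k)$ are feasible, and uniform scaling preserves fairness. ∎

Taking the better of this solution and the common assignment of [1] gives $O(\min\{K,\log k\})$ for bounded $c$.

**Physical Interference.** Suppose nodes lie in the plane, power is uniform, noise is zero, and the path-loss exponent exceeds 2. As in [1], let $g(L)$ be the number of nonempty length classes $[2^j,2^{j+1})$.

**Corollary 1:** In this model, Theorems 1 and 3 hold with ratios $O(g(L)\Phi)$ and $O(g(L)\log k)$. The constants depend on the exponent and the SINR threshold.

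*Proof:* Let two links of class $j$ conflict when their midpoints are within $\nu2^j$, for a large constant $\nu$. Conflict-free subsets of $C(e)$ have bounded size, by packing. So do SINR-feasible subsets, since each sender delivers to each receiver at least a constant fraction of that receiver's signal. Thus physical schedules satisfy (1) with $c=O(1)$.

Conversely, consider a conflict-free set within class $j$. It has $O(t)$ midpoints at distance between $t\nu2^j$ and $(t+1)\nu2^j$ from any given one. Summing their interference over $t\ge1$ shows that the set is SINR-feasible for large $\nu$. So we may divide each slot of our schedules equally among the classes. ∎

## 5 Hardness of the Static JRCAS Problem

Fix $I\ge2$; constants in this section may depend on $I$. We reduce from set splitting, in which elements are 2-colored so that given triples are not monochromatic. For some $\epsilon>0$, it is NP-hard to distinguish *splittable* instances, where all triples can be split, from *far* instances, where every coloring leaves at least an $\epsilon$ fraction unsplit [12].

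### 5.1 A Template Graph

We build a bipartite graph whose vertices are to receive sets $A(\cdot)$ of at most $I$ colors. An edge is *covered* if the sets at its endpoints intersect.

**Frame.** Take $q=I^2+I$ indices $0,\dots,q-1$. Each side has one *frame vertex* for every $I$-set of indices. Opposite frame vertices are adjacent if their index sets intersect. An assignment is *separating* if any two frame vertices with disjoint index sets have disjoint color sets.

**Lemma 7:** If a separating assignment covers all frame edges, then there is an injective map $\chi$ from indices to colors with $A(X)=\chi(X)$ for every frame vertex $X$.

*Proof:* Fix $X$. Take pairwise disjoint opposite vertices $Y_i$, for $i\in X$, with $Y_i\cap X=\{i\}$. The sets $A(Y_i)$ are disjoint and all meet $A(X)$. So $|A(X)|=I$, and each $A(Y_i)$ contains exactly one color of $A(X)$.

Since $q=I^2+I$, any two candidates for $Y_i$ extend to such families that agree elsewhere. The shared color thus depends only on $X$ and $i$; call it $\chi_X(i)$.

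We have $\chi_X(i)=\chi_Y(i)$ for opposite vertices with $X\cap Y=\{i\}$. Any two vertices on one side that contain $i$ have a common such $Y$. Hence $\chi_X(i)$ is independent of $X$. It is injective because any two indices lie in a common $X$. ∎

**Pins.** To *pin* a vertex $z$ to a set $P$ of one or two indices, join it to every opposite frame vertex containing $P$. In the setting of Lemma 7, covering these edges forces $A(z)$ to meet $\chi(P)$. Otherwise, some $X\supseteq P$ would avoid $\chi^{-1}(A(z))$.

**Variables and Tests.** Choose disjoint index sets $D_0,D_1,D_2$ of size $I-1$ and $D_3$ of size $I-2$, all avoiding $\{0,1,2\}$. Additions below are modulo 3.

- A *variable of kind $j$* is a left vertex pinned to each singleton of $D_j$ and to $\{j,j+1\}$. Its set is forced to be $\chi(D_j\cup\{j+b\})$ for a bit $b$, its value. For a *constant* $b$, the last pin is $\{j+b\}$.
- A *test* is a right vertex pinned to each singleton of $D_3$ and joined to one variable or constant of each kind.

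A test has at most two colors outside $\chi(D_3)$. Its three neighbors have pairwise disjoint sets exactly when their bits are all equal. So its edges can all be covered exactly when those bits are not all equal.

For each element $x$ and kind $j$, create variables $x_j$ and $\bar x_j$. A triple $(x,y,z)$ receives the test $(x_0,y_1,z_2)$. For each of its elements $w$ and all $i\ne j$, it also receives two tests on $w_i,\bar w_j$, one with each constant of the third kind. These force $w_i\ne\bar w_j$, and hence $w_0=w_1=w_2$.

The *gadget* of a triple consists of all frame edges, the edges of its tests, and the pins of their variables and constants. All gadgets have the same constant number $m_0$ of edges. We have established two properties.

- **(P1)** For a splittable instance, all edges can be covered using indices as colors, with $A(X)=X$ on the frame.
- **(P2)** For a far instance, every separating assignment leaves an uncovered edge in at least an $\epsilon$ fraction of the gadgets. Indeed, every fully covered gadget has its triple split by the values $x_0$.

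### 5.2 The Network

For every map $\pi$ from indices to $[K]$, take a copy of every gadget. In it, rename each non-frame vertex $z$ as $(z,\pi)$. Rename each frame vertex $X$ by its side and the tuple $\pi|_X\in[K]^I$, listed in index order. Identifying equal names gives a bipartite multigraph $H$ with, say, $M$ edges. Every frame tuple has degree at least $M/(m_0K^I)$.

Replace each vertex $u$ of $H$ by $M\deg(u)$ nodes, so that $n=2M^2$. For a large constant $D$, sample $m=Dn$ links independently. Each sample chooses a uniform edge of $H$ and a uniform node at each end. Delete all links on cycles of length at most $g=\lfloor\log n/(4\log(2D))\rfloor$, counting parallel links as cycles.

All links conflict and have unit capacity. The endpoints of each link form a source-destination pair, and $\psi=1$. Repeating triples makes $n$ as large as desired.

**Theorem 4:** The above reduction takes time polynomial in $K$ and the instance size. With probability $1-o(1)$, the network has $k=\Theta(n)$ pairs, and:

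1. Its dynamic optimum is at least $K/8$.
2. If the instance is splittable, its static optimum is at least $K/4$.
3. If the instance is far, its static optimum is $O(1+K/\log n)$.

*Proof:* A sample contains a given node with probability $2/n$, and a given pair with probability at most $2/(nM)$. The expected number of cycles of length $\ell$ is thus at most
$$m^\ell\, n\,(2/n)^{\ell-1}\cdot\frac{2}{nM}=2M(2D)^\ell.$$
So with high probability only $o(n)$ links are deleted, and $m/2\le k\le m$. Also $m/K\ge\sqrt n$, and with high probability all degrees are at most $\sqrt n$.

*Statement 1.* Greedily pack the links into matchings of size at most $K$. A link is blocked by at most $m/K$ full matchings and $2\sqrt n$ others. So at most $4m/K$ slots are needed, and every pair gets rate $K/(4m)$.

*Statement 2.* Apply $\pi$ to the index sets in (P1). This assigns channels consistently to the vertices of $H$, and hence to the nodes. Fix a shared index $i$ for each template edge, and let its copy under $\pi$ use channel $\pi(i)$.

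Each channel serves exactly a $1/K$ fraction of the edges of $H$. With high probability, it serves at most $2m/K$ links. So every pair gets rate $K/(2m)$.

*Statement 3.* Let $\eta>0$ be a small constant. Call an assignment of at most $I$ colors per node *light* if each color occurs at no more than $2\eta n$ nodes. Fix a light assignment before sampling the links.

Choose a uniform $\pi$, and independently represent each template vertex by a uniform node of its image in $H$. Frame vertices with disjoint index sets have independent representatives. Each equals any given node with probability at most $2m_0/n$. They therefore share a color with probability at most $4I\eta m_0$.

For small $\eta$, the induced assignment on the template is thus separating with probability at least $1/2$. A random edge of a random gadget, represented in this way, is distributed as one sampled link. By (P2), it is uncovered with probability at least $\delta=\epsilon/(2m_0)$.

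By Chernoff's bound, fewer than $\delta m/2$ samples are uncovered with probability at most $e^{-\delta m/8}$. There are at most $2^{(I/\eta+1)n}$ assignments from a fixed set of at most $I/\eta+1$ colors. For large $D$, with high probability, every light one leaves at least $\delta m/4$ surviving links uncovered.

Now consider any static assignment. At most $I/\eta$ channels are *popular*, meaning that they occur at $\eta n$ or more nodes. Discard these, and greedily merge the other channels into at most $I/\eta+1$ groups, each occurring at no more than $2\eta n$ nodes. The result is light. So at least $\delta m/4$ links have no common channel other than popular ones.

The traffic of such a link either uses a popular channel or follows a path of at least $g$ links. Each channel carries at most one transmission per slot. The common rate $F$ therefore satisfies
$$F\,\delta m/4\le I/\eta+K/g,$$
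and the total rate is at most $Fm=O(1+K/\log n)$. ∎

**Corollary 2:** Fix $I\ge2$. The following hold even for $c=1$, unit capacities, and $\psi=1$.

- When $K$ is at most a small power of $k$, the worst-case ratio of the dynamic to the static optimum, over instances with at most $k$ pairs, is $\Omega(\min\{K,\log k\})$.
- Unless NP = RP, every polynomial-time algorithm for static JRCAS has approximation ratio $\Omega(K)$ when $K$ is fixed, and $\Omega(\log k)$ when $K$ is part of the input.
- If one-way links are allowed, the hardness factor is $\Omega(K)$ even for $K=n^{\Omega(1)}$.

*Proof:* For the first claim, apply statements 1 and 3 to a fixed far instance with repeated triples. For the second, compare statements 2 and 3, taking $K$ fixed or equal to the number of triples. For the third, orient all links and demands from left to right. No detours remain, so the term $K/g$ disappears. ∎

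## 6 Conclusions

In this article, we determined the worst-case cost of static channel assignment for symmetric links and bounded interference degree, when $K$ is at most a small power of the instance size. With known traffic, two interfaces per node lose only a logarithmic factor, and no constant number of interfaces does better. With unknown traffic, the common assignment of [1] has optimal order until nodes have more than logarithmically many interfaces, and the loss never falls below order $\sqrt{K/I}$.

For known traffic, the right dependence on $c$ and on a growing number of interfaces remains open. So do practical constants and the removal of the factor $g(L)$ under physical interference.
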